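# The Price of Concealment in Stackelberg Games: A Square-Root Law for Strategic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg game of Hu, Ralston, Yang and Zhou, a leader designs its trajectory to estimate a scalar parameter of a follower that tracks it optimally. We ask how much estimation error the follower can buy, in the repeated game, by tracking suboptimally. The leader's loss is the information-weighted cumulative squared error of its running estimate. For a parameter in $[-1,1]$, accumulated Fisher information $p\to\infty$, and a normalized regret budget $D\le p$, we prove that the minimax loss is $(1+o(1))(\sqrt D+\sqrt{\log p})^2$, uniformly in $D$. This holds for every adaptive choice of trajectories under which the information diverges. A single nonlinear filter attains the value without knowing $D$ or $p$. In an almost sure version for logarithmic regret, the maximum likelihood estimator is suboptimal by a factor that approaches four as the regret rate grows. We also determine the cost of not knowing the budget: the best budget-independent term under the second root rises from $\log p+O(1)$ to $\log p+\log\log p+O(1)$.

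## 1. Introduction

An agent that acts optimally reveals its objective to anyone who watches long enough. To keep the objective private, it must give up performance. The exchange rate between the two determines whether an observer can trust what it learns from an adversary.

We compute this rate in the strategic inference game of Hu, Ralston, Yang and Zhou [8]. There, a leader generates a trajectory $x^L$, and a follower solves an entropy-regularized linear–quadratic problem to track $Mx^L$. The leader estimates the hidden dilation $M$ by maximum likelihood and pools its estimates over repeated episodes. The follower's randomization is motivated by concealment. However, as observed in [8], the optimal state process does not depend on the entropy weight. A follower that wants to hide $M$ must therefore shift its mean control and incur regret. This suggests our question: *how much error can a given regret force on the leader, and how should a leader who does not know that regret estimate $M$?*

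Each episode of the game has three steps:

- **Step 1: Probing.** The leader generates a trajectory, possibly adapted to earlier episodes.
- **Step 2: Concealment.** The follower sees this trajectory and responds with any policy, at a cost in regret.
- **Step 3: Estimation.** The leader updates a running estimate of $M$ along the follower's observed path.

Let $I$ be the accumulated Fisher information, $\mathcal D$ the follower's normalized regret, and $\mathcal E=\int(\widehat M-M)^2\,dI$ the leader's cumulative error. Our answer, in the asymptotic minimax senses stated below, is

$$\sqrt{\mathcal E}\ \approx\ \sqrt{\mathcal D}+\sqrt{\log I}.$$

For example, a regret of $\log I$ lets the follower quadruple the leader's error, and a well-chosen estimator prevents it from doing more.

**Related Literature.** Deliberate distortion by the follower is named as a future direction in [8]. Deception between two hypotheses or types is studied in [15, 20], and Fisher information serves as a privacy penalty for controllers in [9, 21]. The closest result is that of Güçlü, Bose and Başar [3]. In a discrete-time incentive design game with $T$ rounds and manipulation budget $C_T$, they show that the leader's minimax regret has order $\max\{\log T,\min\{C_T,T\}\}$. A projected sample average attains this order without knowing $C_T$. Their payoffs differ from ours, and their follower is approximately rational, whereas ours is worst-case. For the estimation problem studied here we obtain the exact constant, and at this precision averaging is no longer optimal.

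In robust filtering, the least-mean-squares filter has disturbance-to-error energy gain one [7], while the gain of least squares for filtered errors is at most four [6]. Our factor four has the same origin. The linear filter (2.6) below is of risk-sensitive type [18] and must be tuned to a level of robustness. The mixed $H^2/H^\infty$ filters of [5] also take such a level as input. The follower's strategy in Section 2 resembles that of Kyle's insider [12]. Against it, the leader faces a root-finding problem with the logarithmic cost found by Lai and Robbins [13].

Our nonlinear filter is a continuous-time form of the tilted exponential weights of Squint and MetaGrad [11, 19], and its conserved potential comes from those works. See [4] for continuous-time potentials and [10] for the passage from second-order regret bounds to stochastic rates. Our second-order lower bound counts information in the manner of [1, 17]. Its main new step is a family of followers for which the tilted average is exactly a Bayes estimator.

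**Main Contributions.** We prove three results.

1. We construct one estimator whose root error exceeds the follower's root regret by at most an explicit term of root-logarithmic size. The bound holds in expectation for every $M$, every policy and every stopping time (Theorem 3.3).
2. We show that this is sharp whenever the information diverges. Against regret $\rho\log I$, the best attainable error is $(1+\sqrt\rho)^2\log I$, almost surely and for almost every $M$ (Theorems 2.3 and 3.3). The constant for maximum likelihood is $(\sqrt\rho+\sqrt{1+\rho})^2$ (Proposition 3.1). For $|M|\le1$, Theorem 4.1 gives the asymptotic minimax error for all budgets $D\le p$.
3. In the setting of Theorem 4.1, we determine the price of an unknown budget up to an additive constant (Theorem 4.2).

**Notations.** We write $\mathrm{KL}$ for relative entropy, $\langle N\rangle$ for quadratic variation, and $x_+=\max\{x,0\}$. Logarithms are natural.

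Section 2 treats the follower's side and Section 3 the leader's. Section 4 contains the minimax results, and Section 5 concludes. All proofs are in the appendices.

## 2. The Follower's Concealment Problem

This section expresses the follower's regret through the distortion of the leader's observations. It then gives a policy that is effective against every estimator.

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ support an $\{\mathcal F_t\}$-Brownian motion $W$. An $\mathcal F_0$-measurable random element $U$ contains all of the leader's randomness, including its own noise. Time is divided into episodes $[(n-1)T,nT)$.

A *policy* is a progressively measurable family of densities $\pi^F_t$ with finite second moments and entropies, whose mean $\bar u_t$ is locally square integrable. As in [8], the follower's state satisfies

$$dX^F_t=(A_FX^F_t+B_F\bar u_t)\,dt+\sigma_F\,dW_t,\qquad X^F_0=x^F_0,\tag{2.1}$$

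and its running cost is

$$\frac{Q_F}2(X^F_t-Mx^L_t)^2+\int_{\mathbb R}\Big(\frac{R_F}2y^2+\lambda_F\log\pi^F_t(y)\Big)\pi^F_t(y)\,dy .\tag{2.2}$$

Here $Q_F,R_F,\lambda_F,\sigma_F>0$ and $B_F\ne0$. The leader knows all parameters except $M$ and $\lambda_F$.

A *probing rule* gives the continuous path $x^L$ of each episode as a measurable function of $U$ and of the follower's path in earlier episodes. This includes the multi-period protocol of [8, Section 3.4].

Measure time from the start of an episode, and let $a$ solve $\dot a=2B_F^2a^2/R_F-2A_Fa-Q_F/2$ with $a_T=0$. Set

$$f(t):=A_F-\frac{2B_F^2}{R_F}a_t,\qquad g_t:=-Q_F\int_t^Te^{\int_t^sf(u)\,du}x^L_s\,ds .$$

By [8, Sections 2 and 3.1], the episode's Hamilton–Jacobi–Bellman (HJB) equation has a solution $v(t,x)=a_tx^2+Mg_tx+c_t$ with $v(T,\cdot)=0$. The optimal policy is $\mathcal N(\bar u^*_t,\lambda_F/R_F)$, where $\bar u^*_t=-(B_F/R_F)\,\partial_xv(t,X^F_t)$.

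Concatenating the episodes, define the *probe* $\gamma$, the *distortion* $\delta$ and the *observation* $\xi$ by

$$\gamma_t:=-\frac{B_F^2}{R_F\sigma_F}g_t,\qquad \delta_t:=\frac{B_F}{\sigma_F}(\bar u_t-\bar u^*_t),\qquad d\xi_t:=\frac{dX^F_t-f(t)X^F_t\,dt}{\sigma_F},\quad \xi_0=0 .$$

The processes $\xi$ and $X^F$ determine each other causally, and (2.1) becomes

$$d\xi_t=(M\gamma_t+\delta_t)\,dt+dW_t.\tag{2.3}$$

For a process $\widehat M$, set

$$I_t:=\int_0^t\gamma_s^2\,ds,\qquad \mathcal D_t:=\int_0^t\delta_s^2\,ds,\qquad \mathcal E_t(\widehat M):=\int_0^t(\widehat M_s-M)^2\,dI_s .\tag{2.4}$$

The increment of $I$ over an episode is the conditional Fisher information of [8]. An *estimator* is a progressively measurable functional $\widehat M$ of $(U,\xi)$ with $\mathcal E_t(\widehat M)<\infty$ for all $t$. We call a probing rule *persistent* if $I_\infty=\infty$ almost surely under every $M$ and every policy. We write $\tau_p:=\inf\{t:I_t\ge p\}$.

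**Proposition 2.1.** *Let $J_n$ be the expected cost of episode $n$ given $\mathcal F_{(n-1)T}$. Let $J_n^*$ be the optimal cost for the same initial state and the same path $x^L$. With $\theta:=R_F\sigma_F^2/(2B_F^2)$,*

$$J_n-J_n^*=\mathbb E\Big[\int_{(n-1)T}^{nT}\Big(\theta\delta_t^2+\lambda_F\,\mathrm{KL}\big(\pi^F_t\,\big\|\,\mathcal N(\bar u_t,\lambda_F/R_F)\big)\Big)dt\ \Big|\ \mathcal F_{(n-1)T}\Big].\tag{2.5}$$

The expected regret over $N$ episodes is thus at least $\theta\,\mathbb E\mathcal D_{NT}$, with equality for Gaussian policies of variance $\lambda_F/R_F$. Whenever we specify a policy by its distortion, we mean this Gaussian policy. We call $\mathcal D$ the *normalized regret*.

*Remark 2.2 (Interpretation).* A time change gives

$$\mathcal E_{\tau_p}-\mathcal E_{\tau_1}=\int_1^p s\,(\widehat M_{\tau_s}-M)^2\,\frac{ds}{s}.$$

After division by $\log p$, this is the squared error relative to the undistorted variance $1/s$, averaged over a log-uniform information level. The criterion suits a follower that does not know when the leader will act on its estimate.

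The protocol of [8] with its affine feedback control is persistent. Given the past, each episode's probe is Gaussian with a fixed nonzero covariance, so Anderson's inequality and the conditional Borel–Cantelli lemma apply. If the leader also restarts from a fixed state, the increments of $I$ are i.i.d. and $\log I_{NT}\sim\log N$.

For $\beta\in(0,1]$, define a linear filter, which both agents can compute, by

$$dm^\beta_t=\frac{\beta\gamma_t}{1+\beta^2I_t}\,(d\xi_t-m^\beta_t\gamma_t\,dt),\qquad m^\beta_0=0.\tag{2.6}$$

The *$\beta$-shading policy* is

$$\delta_t=(1-\beta)(m^\beta_t-M)\gamma_t .\tag{2.7}$$

Under it, the follower behaves as if its parameter were $\beta M+(1-\beta)m^\beta_t$. The closed-loop system is linear in each episode, so it has a unique solution.

**Theorem 2.3.** *Fix a persistent probing rule and $\rho\ge0$. Let the follower use the $\beta$-shading policy with $\beta=1/(1+\sqrt\rho)$.*

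*(i) For every $M$, $\mathcal D_t/\log I_t\to\rho$ almost surely.*

*(ii) For every estimator $\widehat M$ and Lebesgue-almost every $M$,*

$$\liminf_{t\to\infty}\frac{\mathcal E_t(\widehat M)}{\log I_t}\ge(1+\sqrt\rho)^2\qquad\text{almost surely}.$$

In (ii), the estimator may be designed with full knowledge of the rule (2.7). Proposition 2.1 and Theorem 2.3 are proved in Appendix A.

## 3. The Leader's Inference under Concealment

Section 3.1 shows that maximum likelihood misses the bound of Theorem 2.3. Section 3.2 constructs an estimator that attains it for all $\rho$ at once. The proofs are in Appendix B.

### 3.1. The Maximum Likelihood Estimator

Let $\overline M_t:=I_t^{-1}\int_0^t\gamma_s\,d\xi_s$ for $t\ge\tau_1$, and $\overline M_t:=0$ before $\tau_1$. At the episode ends after $\tau_1$, this is the pooled estimator of [8, Section 3.4].

**Proposition 3.1.** *Fix a persistent probing rule, $M\in\mathbb R$ and $\rho\ge0$. Under any policy, almost surely on $\{\limsup_t\mathcal D_t/\log I_t\le\rho\}$,*

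$$\limsup_{t\to\infty}\frac{\mathcal E_t(\overline M)}{\log I_t}\le\big(\sqrt\rho+\sqrt{1+\rho}\big)^2 .$$

*There is a policy under which, almost surely, $\mathcal D_t/\log I_t\to\rho$ and $\mathcal E_t(\overline M)/\log I_t$ converges to this bound.*

This constant exceeds $(1+\sqrt\rho)^2$ for every $\rho>0$, and the ratio tends to four as $\rho\to\infty$.

**Table 1.** Worst-case cumulative error, in units of $\log I$, against regret $\rho\log I$.

| $\rho$ | 0 | 1 | 4 | 100 |
|---|---|---|---|---|
| Maximum likelihood | 1 | 5.83 | 17.94 | 402.0 |
| Optimal (Theorems 2.3 and 3.3) | 1 | 4 | 9 | 121 |

### 3.2. An Estimator That Needs No Budget

The leader now entertains hypotheses $(\eta,\mu)$ of the form "the parameter is $\mu$, and the follower shades toward my own estimate with coefficient $\eta$." Let $\Pi$ be a probability measure on $(0,1]\times\mathbb R$ with $\int e^{c|\mu|}d\Pi<\infty$ for all $c$. Define $m=m^\Pi$ by the system

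$$d\nu_t=d\xi_t-m_t\gamma_t\,dt,\qquad G_t(\mu)=\int_0^t(\mu-m_s)\gamma_s\,d\nu_s,\qquad V_t(\mu)=\int_0^t(\mu-m_s)^2\,dI_s,\tag{3.1}$$

$$w_t(\eta,\mu)=\exp\Big(\eta G_t(\mu)-\frac{\eta^2}2V_t(\mu)\Big),\qquad m_t=\frac{\int\eta\,\mu\,w_t\,d\Pi}{\int\eta\,w_t\,d\Pi}.\tag{3.2}$$

Here $\nu$ is the residual, with $\nu_0=0$, and $w_t(\eta,\mu)$ is the likelihood of the hypothesis $(\eta,\mu)$. If $\eta\equiv\beta$ and $\mu\sim\mathcal N(0,1)$ under $\Pi$, a Gaussian integration gives $m^\Pi=m^\beta$.

**Proposition 3.2.** *For every probing rule, every $M$ and every policy, the system (3.1)–(3.2) has a unique continuous solution on $[0,\infty)$. Almost surely,*

$$\int w_t\,d\Pi=1\qquad\text{for all }t\ge0.\tag{3.3}$$

*The solution is an estimator. It is determined by a two-dimensional ordinary differential equation driven by $I_t$ and $\int_0^t\gamma_s\,d\xi_s$.*

The filter thus reads the same two statistics as maximum likelihood, but it uses their history. Let $m^*$ denote $m^\Pi$ for $\Pi=\mathrm{Unif}(0,1]\otimes\mathcal N(0,1)$.

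**Theorem 3.3.** *Fix any probing rule, any $M\in\mathbb R$ and any policy.*

*(i) Let $\tau$ be an $\{\mathcal F_t\}$-stopping time with $\mathbb EI_\tau+\mathbb E\mathcal D_\tau<\infty$. Then*

$$\sqrt{\mathbb E\,\mathcal E_\tau(m^*)}\le\sqrt{\mathbb E\mathcal D_\tau}+\sqrt{\Lambda+\log(2\Lambda)},\qquad \Lambda:=M^2+\log\big(3(1+\mathbb EI_\tau+\mathbb E\mathcal D_\tau)\big).\tag{3.4}$$

*(ii) If the rule is persistent and $\rho\ge0$, then almost surely on $\{\limsup_t\mathcal D_t/\log I_t\le\rho\}$,*

$$\limsup_{t\to\infty}\frac{\mathcal E_t(m^*)}{\log I_t}\le(1+\sqrt\rho)^2 .$$

The follower here may know the estimator and $U$, and it may use private randomness. At $\rho=0$ the constant equals that of maximum likelihood. To leading order, the protection therefore costs nothing against a follower that does not conceal.

*Remark 3.4 (One estimate per episode).* Let $\widetilde M_n$ be the $dI$-weighted average of $m^*$ over episode $n$. Jensen's inequality gives

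$$\sum_{n\le N}(I_{nT}-I_{(n-1)T})(\widetilde M_n-M)^2\le\mathcal E_{NT}(m^*).$$

The upper bounds thus also apply to a leader who reports only at the ends of episodes.

## 4. Minimax Error and the Price of an Unknown Budget

We now fix a persistent probing rule and stop the game at information level $p$. For a budget $D\ge0$, define

$$\mathcal R(\widehat M;p,D):=\sup\big\{\mathbb E\,\mathcal E_{\tau_p}(\widehat M):\ |M|\le1,\ \text{policies with }\mathbb E\mathcal D_{\tau_p}\le D\big\}.$$

All error terms in this section are uniform over persistent probing rules. The proofs are in Appendix C.

**Theorem 4.1.** *As $p\to\infty$, uniformly in $0\le D\le p$,*

$$\inf_{\widehat M}\mathcal R(\widehat M;p,D)=(1+o(1))\big(\sqrt D+\sqrt{\log p}\big)^2,$$

*and $\mathcal R(m^*;p,D)$ has the same asymptotics. For $D\ge p$, the infimum equals $p$.*

To leading order, then, the leader's trajectories affect the minimax error only through the information they generate. Adapting them to the follower's behavior gives no further advantage.

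The cost of not knowing $D$ appears at the next order. Let

$$\ell(\widehat M;p,D):=\Big(\sqrt{\mathcal R(\widehat M;p,D)}-\sqrt D\Big)_+^2 ,$$

which is the least $\ell\ge0$ with $\mathcal R\le(\sqrt D+\sqrt\ell)^2$.

**Theorem 4.2.** *For $p\ge16$, with absolute implied constants,*

$$\sup_{0\le D\le p}\ \inf_{\widehat M}\ \ell(\widehat M;p,D)=\log p+O(1),\tag{4.1}$$

$$\inf_{\widehat M}\ \sup_{0\le D\le p}\ \ell(\widehat M;p,D)=\log p+\log\log p+O(1).\tag{4.2}$$

*The estimator $m^*$ attains (4.2) up to the $O(1)$ term for all such $p$ simultaneously. The lower bound in (4.2) already holds when the supremum is restricted to $D\le2\log p+9$.*

The extra term has a statistical meaning. A leader who does not know the budget must learn the shading coefficient as well as $M$. It can locate $M$ to precision $p^{-1/2}$, which accounts for $\log p$. It can locate the coefficient to precision $(\log p)^{-1/2}$, which accounts for $\log\log p$.

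## 5. Conclusions and Future Work

We determined the exchange rate between tracking regret and cumulative estimation error in the repeated scalar game of [8]. The follower attains it by shading toward a publicly computable estimate or, for large budgets, by imitating a fixed type. The leader attains it by estimating the degree of shading together with the parameter.

Our results concern cumulative error, continuous observation and worst-case followers. They do not give the optimal error at a single prescribed time, or the equilibria of a game in which the follower has its own utility for secrecy. Other directions are discrete observations, vector parameters, and inference of $Q_F$ or $R_F$, which enter the drift nonlinearly.

## Appendix A. Proofs of Proposition 2.1 and Theorem 2.3

We use two consequences of the Dambis–Dubins–Schwarz theorem and the law of the iterated logarithm [16, Chapters II and V]. Let $N$ be a continuous local martingale on $[0,\zeta)$. Almost surely:

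- **(M1)** $\sup_{t<\zeta}(|N_t|-\epsilon\langle N\rangle_t)<\infty$ for every $\epsilon>0$, and $N$ converges at $\zeta$ if $\langle N\rangle$ is bounded.
- **(M2)** $N_t^2=O(\langle N\rangle_t\log\log\langle N\rangle_t)$ if $\langle N\rangle_t\to\infty$.

In almost sure statements, implied constants may be random.

*Proof of Proposition 2.1.* For a density $\pi^F$ with mean $\bar u$,

$$\int\Big(\frac{R_F}2y^2+\lambda_F\log\pi^F\Big)\pi^F\,dy=\frac{R_F}2\bar u^2+\lambda_F\mathrm{KL}\big(\pi^F\|\mathcal N(\bar u,\lambda_F/R_F)\big)-\frac{\lambda_F}2\log\frac{2\pi\lambda_F}{R_F}.$$

Also, $\frac{R_F}2\bar u^2+B_F\bar u\,\partial_xv$ exceeds its minimum over $\bar u$ by $\frac{R_F}2(\bar u-\bar u^*)^2=\theta\delta^2$. Apply Itô's formula to $v(t,X^F_t)$ and use the HJB equation. The realized cost minus the initial value of $v$ equals the integral in (2.5) plus $\int\sigma_F\partial_xv\,dW$.

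The state equation is linear whether it is written in terms of $\bar u$ or of $\delta$. Hence $\int\bar u^2dt$ has finite conditional expectation exactly when $\int\delta^2dt$ does. In that case so does $\sup_t(X^F_t)^2$ over the episode, and the stochastic integral has conditional mean zero. Otherwise both sides of (2.5) are infinite. ∎

*Proof of Theorem 2.3.* (i) Put $K_t=1+\beta^2I_t$ and $\varepsilon_t=m^\beta_t-M$. Under (2.7), the residual $d\nu=d\xi-m^\beta\gamma\,dt$ satisfies

$$d\nu_t=-\beta\varepsilon_t\gamma_t\,dt+dW_t.\tag{A.1}$$

So (2.6) gives $K_t\varepsilon_t=-M+\beta\int_0^t\gamma\,dW$. Itô's formula for $(K\varepsilon)^2/K$ yields

$$\beta^2\mathcal E_t(m^\beta)=\log K_t+M^2-K_t\varepsilon_t^2+2\beta\int_0^t\varepsilon\gamma\,dW.\tag{A.2}$$

By (M2), $K_t\varepsilon_t^2=O(\log\log I_t)$. The last integral has quadratic variation $\mathcal E_t(m^\beta)$, so (M1) gives $\beta^2\mathcal E_t(m^\beta)\sim\log I_t$. Since $\mathcal D_t=(1-\beta)^2\mathcal E_t(m^\beta)$ and $(1/\beta-1)^2=\rho$, part (i) follows.

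(ii) Draw $M\sim\mathcal N(0,1)$ independently of $(U,W)$, and set $\tilde\xi=\xi-(1-\beta)\int m^\beta\gamma\,ds$. Then

$$d\tilde\xi_t=\beta M\gamma_t\,dt+dW_t,\qquad m^\beta_t=\frac\beta{K_t}\int_0^t\gamma\,d\tilde\xi .\tag{A.3}$$

By induction over episodes, $(U,\tilde\xi)$ and $(U,\xi)$ generate the same filtration. Bayes' formula identifies $m^\beta_t$ as the conditional mean of $M$ in this filtration. By the innovation theorem [14, Chapter 7], localized at the times $\tau_p$, the process $\nu=\tilde\xi-\beta\int m^\beta\gamma\,ds$ is a Brownian motion in it.

Let $k=\widehat M-m^\beta$ and $H_t=\int_0^tk^2\,dI$. Expanding the square and using (A.1),

$$\mathcal E_t(\widehat M)=\mathcal E_t(m^\beta)+H_t-\frac2\beta\int_0^tk\gamma\,d\nu+\frac2\beta\int_0^tk\gamma\,dW .$$

The first integral is a local martingale in the leader's filtration, and the second is one in the full filtration. Both have quadratic variation $H$. By (M1), $\mathcal E_t(\widehat M)\ge\mathcal E_t(m^\beta)-O(1)$ almost surely. Since $\mathcal E_t(m^\beta)\sim\beta^{-2}\log I_t$, Fubini's theorem gives (ii). ∎

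## Appendix B. Proofs of Propositions 3.1, 3.2, and Theorem 3.3

*Proof of Proposition 3.1.* For $t\ge\tau_1$, put $\varepsilon=\overline M-M$, so that $d(I\varepsilon)=\gamma(\delta\,dt+dW)$. Itô's formula for $(I\varepsilon)^2/I$ gives

$$\mathcal E_t(\overline M)=\log I_t-I_t\varepsilon_t^2+2\int_{\tau_1}^t\varepsilon\gamma\,(\delta\,ds+dW)+O(1).\tag{B.1}$$

By Cauchy–Schwarz and (M1), for every $\epsilon>0$,

$$(1-\epsilon)\mathcal E_t\le\log I_t+2\sqrt{\mathcal E_t\mathcal D_t}+O(1).$$

On the stated event, $x:=\limsup\sqrt{\mathcal E_t/\log I_t}$ is therefore finite and satisfies $x^2\le1+2x\sqrt\rho$. This is the upper bound.

For equality, choose $\kappa\in[0,\frac12)$ with $\kappa^2/(1-2\kappa)=\rho$. Let $\delta=0$ before $\tau_1$ and $\delta=\kappa\gamma\varepsilon$ afterwards. Then $d(I^{1-\kappa}\varepsilon)=I^{-\kappa}\gamma\,dW$, whose quadratic variation is $(I_t^{1-2\kappa}-1)/(1-2\kappa)$. By (M2), $I_t\varepsilon_t^2=O(\log\log I_t)$.

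Now (B.1) and (M1) give $(1-2\kappa)\mathcal E_t\sim\log I_t$, while $\mathcal D_t=\kappa^2\mathcal E_t+O(1)$. The claim follows because $\sqrt\rho+\sqrt{1+\rho}=(1-2\kappa)^{-1/2}$. ∎

*Proof of Proposition 3.2.* Let $Y_t=\int_0^t\gamma\,d\xi$. Introduce four processes, all starting from zero:

$$dS^{(1)}=m\,dI,\quad dS^{(2)}=m^2\,dI,\quad dN^{(0)}=dY-m\,dI,\quad dN^{(1)}=m\,dY-m^2\,dI.\tag{B.2}$$

Then $G(\mu)=\mu N^{(0)}-N^{(1)}$ and $V(\mu)=\mu^2I-2\mu S^{(1)}+S^{(2)}$. By the moment assumption on $\Pi$, formula (3.2) makes $m$ a smooth function of these four variables and of $I\ge0$. Hence (B.2) has a unique solution up to an explosion time $\zeta$.

On $[0,\zeta)$, Itô's formula gives $dw_t=\eta(\mu-m_t)w_t\gamma_t\,d\nu_t$. The same moment assumption allows differentiation under the integral, so

$$d\int w_t\,d\Pi=\Big(\int\eta(\mu-m_t)w_t\,d\Pi\Big)\gamma_t\,d\nu_t=0 .$$

This proves (3.3) before $\zeta$.

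Jensen's inequality now gives $\int\log w_t\,d\Pi\le0$. Substitute $N^{(0)}=Y-S^{(1)}$ and $N^{(1)}=\int m\,dY-S^{(2)}$. The coefficient of $S^{(2)}$ is $\int(\eta-\eta^2/2)\,d\Pi>0$. So, for a constant $C_\Pi$,

$$S^{(2)}_t\le C_\Pi\Big(|Y_t|+I_t+|S^{(1)}_t|+\Big|\int_0^tm\,dY\Big|\Big).$$

We have $|S^{(1)}|\le\sqrt{IS^{(2)}}$, and by (2.3),

$$\Big|\int_0^tm\,dY\Big|\le\big(|M|\sqrt{I_t}+\sqrt{\mathcal D_t}\big)\sqrt{S^{(2)}_t}+\Big|\int_0^tm\gamma\,dW\Big|.$$

The last integral has quadratic variation $S^{(2)}$. By (M1), $S^{(2)}$ is bounded on $\{\zeta<\infty\}$. All four processes in (B.2) then converge at $\zeta$, which contradicts explosion. Thus $\zeta=\infty$ almost surely.

Finally, view $\int w\,d\Pi$ as a function of $N^{(1)}$ with the other variables fixed. It has a negative derivative and decreases from $\infty$ to $0$. So (3.3) determines $N^{(1)}$ as a smooth function of $(I,N^{(0)},S^{(1)},S^{(2)})$. Since $N^{(0)}=Y-S^{(1)}$, the first two equations of (B.2) form a closed, locally Lipschitz ordinary differential equation. The probe is $C^1$ in each episode, so $Y$ is defined pathwise by integration by parts. Hence $m$ is a causal functional of $(\gamma,\xi)$ that depends on neither $M$ nor the policy. ∎

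*Proof of Theorem 3.3.* Write $m=m^*$ and $\mathcal E_t=V_t(M)$. By (2.3),

$$G_t(M)=\mathcal E_t+\int_0^t(M-m)\gamma\,(\delta\,ds+dW)\ \ge\ \mathcal E_t-\sqrt{\mathcal E_t\mathcal D_t}+\int_0^t(M-m)\gamma\,dW.\tag{B.3}$$

By (3.3) and Jensen's inequality, $\int\log w_t\,d\Gamma\le\mathrm{KL}(\Gamma\|\Pi)$ for every probability measure $\Gamma$ of the following form. For $0<h\le b\le1$, let

$$b_1=b-\frac h2,\qquad b_2=b^2-bh+\frac{h^2}3\le b^2$$

be the first two moments of $\mathrm{Unif}[b-h,b]$. Take $\Gamma=\mathrm{Unif}[b-h,b]\otimes\mathcal N(M,s^2)$ with $s^2=1/(1+b_2I_t)$. Then

$$\int\log w_t\,d\Gamma=b_1G_t(M)-\frac{b_2}2(\mathcal E_t+s^2I_t),\qquad \mathrm{KL}(\Gamma\|\Pi)=\log\frac1h+\frac{M^2+s^2-1-\log s^2}2 .$$

Therefore, almost surely and simultaneously for all $t$, $b$ and $h$,

$$2b_1G_t(M)\le b_2\mathcal E_t+\log(1+b^2I_t)+M^2+2\log\frac1h.\tag{B.4}$$

(i) The right side of (3.4) increases with $\mathbb EI_\tau$ and $\mathbb E\mathcal D_\tau$. By localization and monotone convergence, we may assume that $\tau$ and $\mathcal E_\tau$ are bounded. Denote expectations at $\tau$ by $\bar{\mathcal E},\bar{\mathcal D},\bar I$, and let $z=\sqrt{\bar{\mathcal E}}-\sqrt{\bar{\mathcal D}}$. Since $\Lambda>1$, we may assume $z\ge1$.

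Choose $b=z/\sqrt{\bar{\mathcal E}}$ and $h=1/\sqrt{\bar{\mathcal E}}$. By (B.3) and Cauchy–Schwarz, $\mathbb EG_\tau(M)\ge b\bar{\mathcal E}$. Note that $2b_1b-b_2=b^2-h^2/3$. Taking expectations in (B.4) and using concavity of the logarithm,

$$z^2-\tfrac13\le M^2+\log(1+b^2\bar I)+\log\bar{\mathcal E}=M^2+\log(\bar{\mathcal E}+z^2\bar I).$$

Because $z\ge1$, we have $\bar{\mathcal E}=(\sqrt{\bar{\mathcal D}}+z)^2\le2z^2(1+\bar{\mathcal D})$. Since $2e^{1/3}<3$, it follows that $z^2\le\Lambda+\log z^2$. The inequality $\log y\le y/2$ gives $z^2\le2\Lambda$, and hence $z^2\le\Lambda+\log(2\Lambda)$.

(ii) Let $x=\limsup\sqrt{\mathcal E_t/\log I_t}$. Combine (B.3), (B.4) and (M1). Since $2b_1>b_2$, on the stated event $x$ is finite and

$$(2b_1-b_2)x^2-2b_1x\sqrt\rho\le1\qquad\text{for all }0<h\le b\le1.$$

If $x>\sqrt\rho$, take $b=1-\sqrt\rho/x$ and let $h\to0$. This gives $(x-\sqrt\rho)^2\le1$. ∎

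## Appendix C. Proofs of Theorems 4.1 and 4.2

In this appendix, $\tau=\tau_p$ and $L=\log p$. The letter $C$ denotes an absolute constant that may change from line to line.

*Proof of Theorem 4.1.* For $D\le p$, Theorem 3.3(i) gives

$$\ell(m^*;p,D)\le L+\log L+C\qquad(p\ge16),\tag{C.1}$$

which implies the upper bound. For any $D$, the estimator $\widehat M\equiv0$ has error at most $p$. We prove two lower bounds.

First let $M=\pm\sqrt{\min\{D,p\}/p}$ and $\delta=-M\gamma$. Then $\mathcal D_\tau\le D$, and $\xi=W$ for both signs. Averaging over the sign gives

$$\mathcal R(\widehat M;p,D)\ge\min\{D,p\}.\tag{C.2}$$

This settles the case $D\ge p$ and, asymptotically, the range $L^2\le D\le p$.

Next use the $\beta$-shading policy with $1/\beta=1+\sqrt{D/\log(1+p)}$. In (A.2), Doob's inequality gives $\mathbb E\sup_{t\le\tau}\varepsilon_t^2<\infty$, so the stochastic integral has mean zero at $\tau$. For $|M|\le1$,

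$$\mathbb E[K_\tau\varepsilon_\tau^2]=\frac{M^2+\beta^2p}{1+\beta^2p}\ge M^2.$$

Hence $\beta^2\,\mathbb E\,\mathcal E_\tau(m^\beta)\le\log(1+p)$, and so $\mathbb E\mathcal D_\tau\le D$.

By (A.3), the leader's data up to $\tau_s$ have likelihood $\exp(\beta M\int_0^{\tau_s}\gamma\,d\tilde\xi-\beta^2M^2s/2)$, whose Fisher information is $\beta^2s$. The van Trees inequality [2] bounds the quadratic Bayes risk below by the reciprocal of the sum of the Fisher informations of the experiment and of the prior. The prior density $\cos^2(\pi M/2)$ on $[-1,1]$ vanishes at the endpoints and has information $\pi^2$. Since $\mathcal E_\tau=\int_0^p(\widehat M_{\tau_s}-M)^2ds$,

$$\mathcal R(\widehat M;p,D)\ge\int_0^p\frac{ds}{\pi^2+\beta^2s}=\frac1{\beta^2}\log\Big(1+\frac{\beta^2p}{\pi^2}\Big).\tag{C.3}$$

For $D\le L^2$ we have $1/\beta\le1+\sqrt L$. The right side of (C.3) is then $(1+o(1))(\sqrt D+\sqrt L)^2$, uniformly in $D$. ∎

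*Proof of Theorem 4.2.* We begin with (4.1). Its lower bound is (C.3) with $D=0$. For the upper bound, derive (B.4) with $\eta\equiv\beta$ under both $\Pi$ and $\Gamma$. For the filter $m^\beta$, $|M|\le1$ and $t\le\tau$, this gives

$$2\beta G_t(M)\le\beta^2\mathcal E_t+\ell_0,\qquad \ell_0:=1+\log(1+p).$$

Localize as before and use (B.3) to get $2\beta(\bar{\mathcal E}-\sqrt{\bar{\mathcal E}D})\le\beta^2\bar{\mathcal E}+\ell_0$. If $D=0$, the choice $\beta=1$ gives $\bar{\mathcal E}\le\ell_0$. If $D>0$, the inequality $2\sqrt{\bar{\mathcal E}D}\le(1-\beta)\bar{\mathcal E}+D/(1-\beta)$ gives

$$\bar{\mathcal E}\le\frac D{1-\beta}+\frac{\ell_0}\beta .$$

For $\beta=\sqrt{\ell_0}/(\sqrt{\ell_0}+\sqrt D)$, the right side is $(\sqrt D+\sqrt{\ell_0})^2$. This proves (4.1).

The upper bound in (4.2) is (C.1). We prove the lower bound in four steps.

*Step 1: A family of followers with logarithmic regret.* Let $\Pi$ be Lebesgue measure on $\Theta=[\frac12,1]\times[-1,1]$, which has area one. Let $m=m^\Pi$, so that $|m|\le1$. For $(\beta,M)\in\Theta$, consider the policy

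$$\delta_t=(1-\beta)(m_t-M)\gamma_t\,\mathbf 1_{\{t\le\tau\}}.$$

Up to $\tau$, it gives

$$d\nu_t=\beta(M-m_t)\gamma_t\,dt+dW_t.\tag{C.4}$$

The closed-loop system (B.2) has smooth coefficients before and after $\tau$, and $m$ is bounded. It therefore has a unique strong solution, constructed episode by episode. Denote the corresponding expectation by $\mathbb E_{\beta,M}$. Put $V:=V_\tau(M)\le4p$, so that $\mathcal D_\tau=(1-\beta)^2V$.

By (C.4), for $(\eta,\mu)\in\Theta$,

$$2\,\mathbb E_{\beta,M}\log w_\tau(\eta,\mu)=\beta^2\,\mathbb E_{\beta,M}V-\mathbb E_{\beta,M}\int_0^\tau\big[\beta(M-m)-\eta(\mu-m)\big]^2dI .$$

Take a square in $\Theta$ of side $p^{-1/2}$ that contains $(\beta,M)$. On this square, the bracket is at most $3p^{-1/2}$ in absolute value. By (3.3) and Jensen's inequality, the average of $\log w_\tau$ over the square is at most $L$. Hence $\beta^2\,\mathbb E_{\beta,M}V\le2L+9$. Since $1-\beta\le\beta$ and $p\ge16$,

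$$\mathbb E_{\beta,M}\mathcal D_\tau\le2L+9\le p.\tag{C.5}$$

*Step 2: A change of measure.* Now draw $(\beta,M)\sim\Pi$ at time zero, independently of $(U,W)$. Write $\mathbb P$ and $\mathbb E$ for the joint law, and let $w:=w_\tau(\beta,M)$. By (C.4),

$$\log w=\frac{\beta^2}2V+\beta\int_0^\tau(M-m)\gamma\,dW.\tag{C.6}$$

Since $V\le4p$, Novikov's condition shows that $d\mathbb Q=w^{-1}d\mathbb P$ defines a probability measure that agrees with $\mathbb P$ on $\mathcal F_0$. By Girsanov's theorem,

$$\nu'_t:=W_t+\beta\int_0^{t\wedge\tau}(M-m)\gamma\,ds$$

is a $\mathbb Q$-Brownian motion independent of $\mathcal F_0$. Thus $\mathcal Y:=\sigma(U,\nu')$ is independent of $(\beta,M)$ under $\mathbb Q$.

Up to $\tau$ we have $\nu'=\nu$. Solve (B.2) with $\nu'$ as the driving process and set $\xi=\nu'+\int m\gamma\,ds$, one episode at a time. This recovers $\tau$, and the processes $\gamma,m,\xi$ stopped at $\tau$, causally from $(U,\nu')$. In particular, the function $w_\tau(\cdot,\cdot)$ is $\mathcal Y$-measurable. For bounded $\mathcal Y$-measurable $X$, independence and (3.3) give

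$$\mathbb EX=\mathbb E_{\mathbb Q}[Xw]=\mathbb E_{\mathbb Q}\Big[X\int w_\tau\,d\Pi\Big]=\mathbb E_{\mathbb Q}X .$$

We record two facts.

- **(a)** Under $\mathbb P$ as well, $\nu'$ is a Brownian motion independent of $U$.
- **(b)** If $q$ is a $\mathcal Y$-measurable probability density on $\mathbb R^2$, then $\mathbb E[q(\beta,M)/w]=\mathbb E_{\mathbb Q}\int_\Theta q\le1$.

*Step 3: Reduction to an information bound.* Fix an estimator $\widehat M$. We may assume $|\widehat M|\le1$, since projection onto $[-1,1]$ does not increase the error. Let $k=\widehat M-m$, which is adapted to $(U,\nu')$ up to $\tau$. By (C.4) and (a),

$$\mathbb E\int_0^\tau\beta\,k\,(M-m)\,dI=\mathbb E\int_0^\tau k\gamma\,d\nu'-\mathbb E\int_0^\tau k\gamma\,dW=0 .$$

Expanding the square, we obtain

$$\mathbb E[\beta\,\mathcal E_\tau(\widehat M)]\ge\mathbb E[\beta V].\tag{C.7}$$

Let $\ell=\sup_{D\le2L+9}\ell(\widehat M;p,D)$. By (C.5), for every $(\beta,M)\in\Theta$,

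$$\sqrt{\mathbb E_{\beta,M}\mathcal E_\tau(\widehat M)}\le(1-\beta)\sqrt{\mathbb E_{\beta,M}V}+\sqrt\ell .$$

Convexity of the square then gives

$$\beta\,\mathbb E_{\beta,M}\mathcal E_\tau(\widehat M)\le\beta(1-\beta)\,\mathbb E_{\beta,M}V+\ell .$$

Integrate over $\Pi$ and compare with (C.7). Together with (C.6), this yields

$$\ell\ \ge\ \Xi:=\mathbb E[\beta^2V]=2\,\mathbb E\log w .\tag{C.8}$$

*Step 4: The bound $\Xi\ge L+\log L-C$.* We may assume $\Xi\le L+\log L\le2L$. We construct $\mathcal Y$-measurable estimates of $M$ and $\beta$, and then apply (b).

Let $\bar m=p^{-1}\int_0^\tau m\,dI$ and $\Delta=p(M-\bar m)^2$. By (C.4),

$$\beta p(M-\bar m)=\int_0^\tau\gamma\,d\nu'-\int_0^\tau\gamma\,dW .$$

Both integrals have second moment $p$, the first by (a). Since $\beta\ge\frac12$, we get $\mathbb E\Delta\le16$.

Let $\varphi$ be the $\mathcal N(\bar m,1/p)$ density, and put $q_1(\eta,\mu)=2\cdot\mathbf 1_{[1/2,1]}(\eta)\,\varphi(\mu)$. Then $\log q_1(\beta,M)\ge L/2-\Delta/2-1$. Using $(\log y)_+\le y$ and (b),

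$$\mathbb E\Big(\frac L2-\log w\Big)_+\le\frac{\mathbb E\Delta}2+1+\mathbb E\frac{q_1(\beta,M)}w\le10 .$$

Consequently,

$$\mathbb E|2\log w-L|=\Xi-L+2\,\mathbb E(L-2\log w)_+\le\log L+40 .$$

The martingale term in (C.6) has second moment $\Xi\le2L$, so $\mathbb E|\beta^2V-L|\le C\sqrt L$. The variable $\widehat V:=V_\tau(\bar m)=V-\Delta$ is $\mathcal Y$-measurable, and it also satisfies

$$\mathbb E|\beta^2\widehat V-L|\le C\sqrt L.$$

Let $\widehat\beta$ be the projection of $(L/\widehat V)^{1/2}$ onto $[\frac12,1]$, and put $r=\beta^2\widehat V/L$. If $r\ge\frac14$, then $|\widehat\beta-\beta|\le|r^{-1/2}-1|\le2|r-1|$. If $r<\frac14$, then $|\widehat\beta-\beta|\le\frac12\le|r-1|$. Therefore $\sqrt L\ \mathbb E|\widehat\beta-\beta|\le C$.

Finally, take

$$q_2(\eta,\mu)=\frac{\sqrt L}2\,e^{-\sqrt L\,|\eta-\widehat\beta|}\,\varphi(\mu).$$

By (b) and Jensen's inequality, $\mathbb E\log w\ge\mathbb E\log q_2(\beta,M)$. Hence

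$$\Xi\ge L+\log L-\log(8\pi)-2\sqrt L\ \mathbb E|\widehat\beta-\beta|-\mathbb E\Delta\ \ge\ L+\log L-C .$$

With (C.8), this proves the lower bound in (4.2), using only budgets $D\le2L+9$. ∎
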